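\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ru}{\mathcal{R}}
\newcommand{\Eb}{\overline{E}}

\begin{document}

\title{An almost-sure Dutch book for misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian with a wrong likelihood can be made to lose on average, but not along every learning path. We determine when he can be made to lose with probability one. A risk-neutral agent observes an infinite sequence of signals from a finite set, with true and subjective likelihoods bounded away from zero. A bookmaker with bounded liability offers him bets on the state only. Allowing arbitrary dependence across signals, we find the exact event on which she can drive his loss to infinity. Now let signals be i.i.d.\ or Markov, let the states form a connected open subset of $\mathbb{R}^{d}$ on which the prior has a positive density, and let the true likelihood be locally Lipschitz. Then she can secure an almost-sure gain in every state if and only if some posterior of the agent is incorrect. With finitely many states, this equivalence fails. In smooth identified models, we compute the optimal exponential or polynomial growth rate of the loss in almost every state.
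\end{abstract}

\newpage

\section{Introduction}

An agent who learns with a misspecified model computes wrong posteriors, yet he may still learn the true state in the long run. Must his mistake cost him anything along the one sequence of observations that he actually experiences? We show that, when he learns a continuous parameter, it must.

Catonini and Lanzani (2022), henceforth CL, study an agent (\emph{he}) who learns about a state and a bookmaker (\emph{she}) who proposes a bet on the state after each observation. They prove two theorems. Bayesian updating with \emph{some} likelihood is what protects the agent from losing along every learning path. Bayesian updating with the \emph{correct} likelihood is what protects him from losing in expectation in every state. Their case against misspecification therefore rests on an average over mutually exclusive paths. The average is realized by a population, or by an agent who faces the whole problem repeatedly. An individual who learns about one fixed state can reply that he will follow only one path, and that the first theorem protects him.

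We let learning go on forever and examine this reply. As in CL, the agent is risk neutral and bets concern only the state. The bookmaker has a finite reserve, which must cover what she owes in every state, at every date, and along every path. This excludes doubling strategies. An \emph{almost-sure Dutch book} is a system of accepted bets under which, in every state, the agent ends up losing at least a fixed amount with probability one. The agent is \emph{ruined} if his loss tends to infinity. Throughout, signals take finitely many values and likelihoods are bounded away from zero.

First, we characterize ruin for an arbitrary state space and arbitrary dependence across signals (Theorem \ref{thm:ruin}). Many likelihoods generate the same posteriors. We single out one of them by an explicit formula, and show that the agent can be ruined exactly on the event that its one-period divergences from the truth have an infinite sum. The same formula gives the book that ruins him.

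Second, we obtain our main result (Theorem \ref{thm:main}). Suppose that signals are i.i.d.\ or Markov, that the states form a connected open subset of $\mathbb{R}^{d}$ on which the prior has a positive density, and that the true likelihood is locally Lipschitz. Then \emph{the agent avoids almost-sure Dutch books if and only if all his posteriors are exactly correct}. His own likelihood need only be measurable. An agent with an incorrect posterior is ruined in a set of states of positive prior probability, and in every state if both likelihoods are analytic. Thus the condition that CL derive from expected losses is already forced by realized losses.

The continuum of states is essential. With finitely many states, there can be an open set of misspecified models that are immune to almost-sure Dutch books (Proposition \ref{prop:finite}). The reason for the difference is statistical. By Theorem \ref{thm:ruin}, the agent escapes ruin only if the ratio between the true and the subjective likelihood at the true state can be estimated with summable squared errors. A finite-valued quantity can be estimated that well, but one that varies at first order with a continuous parameter cannot. Hence the ratio must be the same in all states, and then it cancels from Bayes' rule.

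Third, we find the speed of ruin in almost every state (Theorem \ref{thm:speed}). The loss can be made to grow exponentially if some mixture of the agent's models fits the data better than his model for the true state. Otherwise, in smooth identified models, the optimal growth is $n^{\gamma }$ after $n$ signals, where
\begin{equation*}
\gamma =\tfrac{1}{2}\left( d-\tr(I^{-1}J)\right) .
\end{equation*}
Here $I$ is the true Fisher information and $J$ is the covariance between the true and the subjective scores. The exponent vanishes only if the two scores coincide.

The optimal exponential rate can be attained by a bookmaker who knows nothing about the true likelihood (Proposition \ref{prop:robust}). We apply this to correlation neglect. CL show that a venture capitalist can profit from a population of startups that overlook the persistence of their performance. We show that, if observations continue, a single such startup can be ruined exponentially fast, although it learns its own type.

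\paragraph{Related literature}

The closest paper is CL. Dutch books in expectation conditional on a parameter go back to Freedman and Purves (1969) and Heath and Sudderth (1978). Pathwise books against violations of conditioning are due to Teller (1973) and Lewis (1999), and Reason et al.\ (2026) quantify them under bounded liability. The first kind of argument averages over observations, and the second does not apply to a Bayesian. McGee (1999) shows that infinitely many unrestricted bets can trap even a coherent agent, which is why we require a reserve.

When bets on the \emph{signals} are available, a wrong forecaster can be beaten almost surely (Ville, 1939). This is the basis of testing by betting (see Vovk, 2023, for evolving beliefs) and of selection in complete markets (Sandroni, 2000; Blume and Easley, 2006). That argument needs only the singularity of the subjective and true laws of the data. Proposition \ref{prop:finite} shows that singularity is not enough for collateralized bets on the state.

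The method behind Theorem \ref{thm:ruin} is growth-optimal investment (Kelly, 1956; Algoet and Cover, 1988). In particular, Karatzas and Kardaras (2007) show that a market with finitely many assets excludes unbounded profit with bounded risk exactly when a num\'{e}raire portfolio exists and stays finite. We find the corresponding object in closed form for claims on a hidden state. It uses the reverse information projection (Li, 1999; Larsson et al., 2025), and the summability criterion is of the type of Kakutani (1948) and Kabanov et al.\ (1977). The step from there to Theorem \ref{thm:main} uses a variant, which we prove, of Le Cam's (1953) theorem that superefficiency is confined to a null set.

The gap between the best model and the best mixture of models is central in Gr\"{u}nwald and van Ommen (2017) and Bervoets et al.\ (2025). Moment conditions like our (\ref{eq:mix}) appear in Frick et al.\ (2023). The polynomial rate in Proposition \ref{prop:robust} rests on the difference between plug-in and Bayesian prediction under misspecification, which Gr\"{u}nwald and de Rooij (2005) computed in expectation for one-parameter exponential families. These papers concern prediction and the convergence of beliefs, and do not characterize immunity to bets on the state.

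\section{Framework}

The \emph{state} $s$ belongs to a measurable space $S$. In each period, the agent and the bookmaker observe a signal from a finite set $X$. A \emph{contingency} $h$ is a finite sequence of signals, $|h|$ is its length, and $hx$ is $h$ followed by $x$. A \emph{learning path} is an infinite sequence $(x_{1},x_{2},\dots )$, and we write $h_{n}=(x_{1},\dots ,x_{n})$ and $h_{0}=\varnothing $.

In state $s$, signal $x$ follows $h$ with objective probability $p(x|h,s)$. The agent has a prior $\pi \in \Delta (S)$ and uses a subjective likelihood $q(x|h,s)$. We maintain that $p$ and $q$ are measurable in $s$ and take values in $[\eta ,1]$, for some $\eta >0$. The agent is \emph{Bayesian} if $\sum_{x}q(x|h,s)=1$ for all $h$ and $s$. We impose this only where stated, so non-Bayesian updating rules are covered too.

Let $p(h|s)$ and $q(h|s)$ be the products of the one-period likelihoods along $h$. Let $P_{s}$ be the objective law of the learning path in state $s$, and let $P$ be the joint law of state and path when $s$ is drawn from $\pi $. Unqualified probabilities and expectations refer to $P$. Thus ``almost surely'' (a.s.) means $P_{s}$-almost surely for $\pi $-almost every $s$, and does not presume that $\pi $ is objectively correct.

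The environment is \emph{stationary} if there are a finite set $Z$ of \emph{contexts} and a map $h\mapsto z(h)\in Z$ such that
\begin{equation*}
p(x|h,s)=p_{z(h)}(x|s),\qquad q(x|h,s)=q_{z(h)}(x|s).
\end{equation*}
We write $p_{z}(s),q_{z}(s)\in \mathbb{R}^{X}$ for these vectors, $z_{n}=z(h_{n})$, and $N_{n}(z)$ for the number of $k<n$ with $z_{k}=z$. Context $z$ is \emph{frequent} along a path if $\liminf_{n}N_{n}(z)/n>0$. With one context, signals are i.i.d. If the context consists of a fixed number of recent signals, starting from a given initial condition, signals are Markov and every context has a positive limiting frequency. The context may also be an action that the agent chooses on the basis of his beliefs, as in Esponda and Pouzo (2016).

Ratios and logarithms of vectors are taken coordinatewise, $|\cdot |$ is the Euclidean norm, and $\KL$ is relative entropy.

\begin{example}
\label{ex:1}A firm has unknown quality $s\in S=(1/3,2/3)$, and its owner has a uniform prior. In each period the firm runs two projects. Each succeeds with probability $s$, and the two outcomes have correlation $\rho \in (-1/2,1)$. Periods are independent, and
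\begin{gather*}
p(11|s)=s^{2}+\rho s(1-s),\qquad p(00|s)=(1-s)^{2}+\rho s(1-s), \\
p(10|s)=p(01|s)=(1-\rho )s(1-s).
\end{gather*}
The owner is Bayesian but neglects correlation: $q$ is given by the same formulas with $\rho =0$. His beliefs concentrate on the true quality whatever $\rho $ is.\hfill $\triangle $
\end{example}

\section{Belief systems}

The agent's \emph{belief system} $\mu =(\mu _{h})$ and the correct posteriors $(\pi _{h})$ are
\begin{equation*}
\mu _{h}(ds)=\frac{q(h|s)\pi (ds)}{Q(h)},\qquad \pi _{h}(ds)=\frac{p(h|s)\pi (ds)}{\int p(h|t)\pi (dt)},
\end{equation*}
where $Q(h)=\int q(h|t)\pi (dt)$. Every contingency is possible in every state, so the lexicographic priors of CL are not needed and their notion takes the following form.

\begin{definition}
The belief system is \textbf{completely consistent} if $\mu _{h}=\pi _{h}$ for every $h$.
\end{definition}

We now define a weaker notion. Multiplying $q(x|h,s)$ by a positive factor that does not depend on $s$ leaves all beliefs unchanged. We first choose this factor, and then compare the result with the truth.

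Let $C_{h}\subseteq \lbrack \eta ,1]^{X}$ be the convex hull of the support of the distribution of $q(\cdot |h,s)$ under $\pi $. It is the compact set of mixtures of the agent's models. After changing $q$ on a $\pi $-null set, which does not affect beliefs, we may assume that $q(\cdot |h,s)\in C_{h}$ for all $h$ and $s$.\footnote{No change is needed if $q$ is continuous and $\pi $ has full support.} For a strictly positive $r\in \Delta (X)$, define
\begin{equation*}
m_{h}(r)=\arg \max_{v\in C_{h}}r\cdot \log v,\qquad \lambda _{h}(r)=\log \frac{r}{m_{h}(r)}.
\end{equation*}
So $m_{h}(r)$ is the mixture that best fits $r$. It is unique by strict concavity. Let $\Delta _{\eta }=\Delta (X)\cap \lbrack \eta ,1]^{X}$ and $B_{h}(r,r^{\prime })=r\cdot (\lambda _{h}(r)-\lambda _{h}(r^{\prime }))$.

Since $y-1-\log y$ is bounded below by a positive multiple of $(\log y)^{2}$ on $[\eta ^{2},\eta ^{-2}]$, there is $\kappa >0$ such that
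\begin{equation}
-r\cdot \log u\geq \kappa |\log u|^{2}\quad \text{whenever }r\in \Delta _{\eta },\ u\in \lbrack \eta ^{2},\eta ^{-2}]^{X},\ r\cdot u\leq 1.
\label{eq:basic}
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}
\label{lem:proj}Fix $h$ and $r,r^{\prime }\in \Delta _{\eta }$.

\begin{enumerate}
\item[(a)] $m_{h}(r)$ is the only $m\in C_{h}$ such that $r\cdot (v/m)\leq 1$ for all $v\in C_{h}$.

\item[(b)] $m_{h}$ and $\lambda _{h}$ are Lipschitz on $\Delta _{\eta }$.

\item[(c)] $\kappa |\lambda _{h}(r)-\lambda _{h}(r^{\prime })|^{2}\leq B_{h}(r,r^{\prime })\leq \KL(r\Vert r^{\prime })\leq |r-r^{\prime }|^{2}/\eta $.
\end{enumerate}
\end{lemma}

Let $\bar{p}_{h}=\int p(\cdot |h,s)\pi _{h}(ds)$ be the correct forecast of the next signal. The \emph{adjusted likelihood} is
\begin{equation*}
q^{\ast }(x|h,s)=q(x|h,s)\,\frac{\bar{p}_{h}(x)}{m_{h}(\bar{p}_{h})(x)}.
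\end{equation*}
It generates the same beliefs as $q$, and Lemma \ref{lem:proj}(a) gives
\begin{equation}
\sum_{x}q^{\ast }(x|h,s)\leq 1\qquad \text{for all }h\text{ and }s.
\label{eq:sub}
\end{equation}
Writing $q^{\ast }(h|s)$ for the product along $h$, define the following functions of the state and the path:
\begin{equation*}
D_{n}=\sum_{x}p(x|h_{n},s)\log \frac{p(x|h_{n},s)}{q^{\ast }(x|h_{n},s)},\qquad W_{n}=\frac{p(h_{n}|s)}{q^{\ast }(h_{n}|s)}.
\end{equation*}
By (\ref{eq:basic}) and (\ref{eq:sub}), $D_{n}\geq 0$.

\begin{definition}
The \textbf{ruin event} is $\Ru=\{\sum_{n}D_{n}=\infty \}$. The belief system is \textbf{summably consistent} if $P(\Ru)=0$.
\end{definition}

In a stationary environment we index $C,m,\lambda ,B$ by the context. The divergence then splits into two nonnegative terms:
\begin{equation}
D_{n}=\Gamma _{z_{n}}(s)+B_{z_{n}}\left( p_{z_{n}}(s),\bar{p}_{h_{n}}\right) ,\qquad \Gamma _{z}(s):=p_{z}(s)\cdot \log \frac{m_{z}(p_{z}(s))}{q_{z}(s)}.
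\label{eq:split}
\end{equation}
The first term is the advantage of the best mixture over the agent's model for the true state. By Lemma \ref{lem:proj}(a), $\Gamma _{z}(s)=0$ if and only if $q_{z}(s)=m_{z}(p_{z}(s))$, which holds if and only if
\begin{equation}
\sum_{x}p_{z}(x|s)\frac{q_{z}(x|t)}{q_{z}(x|s)}\leq 1\qquad \text{for all }t\in S.
\label{eq:mix}
\end{equation}

\begin{example}
\label{ex:2}In Example \ref{ex:1}, the subjective likelihood ratio of $t$ to $s$ for one project with outcome $y\in \{0,1\}$ is $1+(t-s)(y-s)/(s(1-s))$. So the left side of (\ref{eq:mix}) equals
\begin{equation*}
1+\rho \,\frac{(t-s)^{2}}{s(1-s)}.
\end{equation*}
Condition (\ref{eq:mix}) fails in every state if $\rho >0$, when the owner overrates his evidence. It holds in every state if $\rho <0$, when he underrates it.\hfill $\triangle $
\end{example}

\section{Almost-sure Dutch books and ruin}

A \emph{gamble} is a bounded measurable function $g:S\rightarrow \mathbb{R}$, which gives the agent's payoff. Following CL, he accepts $g$ at $h$ if $\int g\,d\mu _{h}>0$ or $g=0$. Given one gamble $g_{h}$ for each contingency, his \emph{cumulative loss} at date $n$ is
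\begin{equation*}
\Lambda _{n}(s)=-\sum_{k=0}^{n}g_{h_{k}}(s).
\end{equation*}
We write $\Lambda _{n}$ for its value at the true state.

\begin{definition}
A \textbf{book with reserve} $c<\infty $ is a system of accepted gambles such that $\Lambda _{n}(s)\geq -c$ for every date, state, and path. It is an \textbf{almost-sure Dutch book} if
\begin{equation*}
P_{s}\left( \liminf_{n}\Lambda _{n}(s)\geq 1\right) =1\qquad \text{for every }s\in S.
\end{equation*}
It \textbf{ruins} the agent on an event if $\Lambda _{n}\rightarrow \infty $ a.s.\ on that event.
\end{definition}

Books can be rescaled, so the number $1$ is a normalization. It is convenient to describe a book by the bookmaker's holdings. A \emph{plan} is a family $(w_{h})$ of bounded measurable functions $w_{h}:S\rightarrow \lbrack 0,\infty )$ such that
\begin{equation}
\int w_{hx}\,d\mu _{hx}\leq \int w_{h}\,d\mu _{hx}\qquad \text{for all }h\text{ and }x.
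\label{eq:plan}
\end{equation}
Its \emph{cost} is $\int w_{\varnothing }\,d\pi $. Condition (\ref{eq:plan}) says that, at the agent's current prices, the old holdings pay for the new ones. Sums and positive multiples of plans are plans.

\begin{lemma}
\label{lem:plan}A book with reserve $c$ defines a plan $w_{h_{n}}=c+\Lambda _{n}(\cdot )$ of cost at most $c$. Conversely, for every plan of cost less than $c$, there is a book with reserve $c$ such that $\Lambda _{n}(\cdot )\geq w_{h_{n}}-c$.
\end{lemma}

\textbf{Proof.} The first claim follows from acceptance. For the second, let the cost be $c-\varepsilon $ and put $w_{h}^{\prime }=w_{h}+\varepsilon 2^{-|h|-1}$. The gambles $g_{\varnothing }=c-w_{\varnothing }^{\prime }$ and $g_{hx}=w_{h}^{\prime }-w_{hx}^{\prime }$ have strictly positive subjective expectations, and $\Lambda _{n}=w_{h_{n}}^{\prime }-c$.\hfill $\blacksquare $

\bigskip

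All our books are built in the same way. The bookmaker repeatedly reinvests in a mixture of the agent's models. At each date she also sets aside part of her wealth for a final bet, which she never trades again.

\begin{lemma}
\label{lem:build}For each $h$, choose $v_{h}\in C_{h}$ and a bounded probability density $f_{h}$ with respect to $\pi $. Let
\begin{equation*}
Y_{n}(s)=f_{h_{n}}(s)\prod_{k<n}\frac{v_{h_{k}}(x_{k+1})}{q(x_{k+1}|h_{k},s)}.
\end{equation*}
For all weights $\alpha _{N}\geq 0$ with $\sum_{N\geq 1}\alpha _{N}<\infty $, there is a plan of cost $\sum_{N}\alpha _{N}$ such that $w_{h_{n}}\geq \frac{1}{2}\sum_{N=1}^{n}\alpha _{N}Y_{N}$ for every date, state, and path.
\end{lemma}

\textbf{Proof.} Write $v_{h}$ as a finite convex combination of points in the support that defines $C_{h}$. Condition $\pi $ on $q(\cdot |h,s)$ being close to each of these points, and take the same convex combination of the conditional distributions. This gives a bounded probability density $b_{h}$ such that
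\begin{equation*}
\hat{v}_{h}:=\int q(\cdot |h,s)b_{h}(s)\pi (ds)\geq 2^{-2^{-|h|-1}}v_{h}.
\end{equation*}
Let $V(\varnothing )=1$ and $V(hx)=V(h)\hat{v}_{h}(x)$. For $N\geq 1$, put
\begin{equation*}
w_{h}^{N}(s)=\frac{b_{h}(s)V(h)}{q(h|s)}\ \text{ if }|h|<N,\qquad w_{h}^{N}(s)=\frac{f_{h}(s)V(h)}{q(h|s)}\ \text{ if }|h|=N,
\end{equation*}
and keep the holdings unchanged after date $N$. For $|h|<N$, both sides of (\ref{eq:plan}) equal $V(hx)/Q(hx)$. So $w^{N}$ is a plan of cost $1$, and it is at least $Y_{N}/2$ from date $N$ on. Take $w=\sum_{N}\alpha _{N}w^{N}$. Each $w_{h}$ is bounded, because the functions $w_{h}^{N}$ with $N>|h|$ coincide.\hfill $\blacksquare $

\section{The ruin theorem for summable consistency}

Our first theorem needs only the maintained assumptions. Let $\beta _{N}=1/(N\log ^{2}(N+1))$, a summable sequence.

\begin{theorem}
\label{thm:ruin}Fix any belief system.

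\begin{enumerate}
\item[(a)] For every $c>0$, there is a book with reserve $c$ that ruins the agent on $\Ru$ and satisfies $\Lambda _{n}\geq a\sum_{N=1}^{n}\beta _{N}W_{N}-c$ for some constant $a>0$.

\item[(b)] Every book satisfies $\liminf_{n}\Lambda _{n}/W_{n}<\infty $ a.s., and $\liminf_{n}\Lambda _{n}<\infty $ a.s.\ outside $\Ru$.

\item[(c)] Almost surely, $\log W_{n}=(1+o(1))\sum_{k<n}D_{k}+O(1)$.
\end{enumerate}

In particular, the agent cannot be ruined with positive probability if and only if his belief system is summably consistent.
\end{theorem}

We use a standard fact (Williams, 1991, Sections 12.13--12.14). A martingale $M_{n}$ with bounded increments, whose conditional variances up to date $n$ sum to $\langle M\rangle _{n}$, satisfies
\begin{equation}
M_{n}=o(\langle M\rangle _{n})+O(1)\quad \text{almost surely.}
\label{eq:slln}
\end{equation}

\textbf{Proof of Theorem \ref{thm:ruin}.}

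\textbf{(c)} Under each $P_{s}$, the process $\log W_{n}-\sum_{k<n}D_{k}$ is a martingale with bounded increments. By (\ref{eq:sub}), we can apply (\ref{eq:basic}) to $u=q^{\ast }(\cdot |h_{k},s)/p(\cdot |h_{k},s)$. Hence the conditional variance of the increment after date $k$ is at most $D_{k}/\kappa $, and (\ref{eq:slln}) gives (c). In particular, almost surely, $W_{n}\rightarrow \infty $ on $\Ru$ and $W_{n}$ is bounded outside $\Ru$.

\textbf{(a)} In Lemma \ref{lem:build}, take $v_{h}=m_{h}(\bar{p}_{h})$ and $f_{h}=d\pi _{h}/d\pi $. Since
\begin{equation*}
f_{h_{n}}(s)=\prod_{k<n}\frac{p(x_{k+1}|h_{k},s)}{\bar{p}_{h_{k}}(x_{k+1})},
\end{equation*}
we get $Y_{n}=W_{n}$. Choose dates $n_{1}<n_{2}<\dots $ with $P(\Ru\cap \{W_{n_{j}}<2^{j}\})\leq 2^{-j}$. By the Borel--Cantelli lemma, $\sum_{j}2^{-j}W_{n_{j}}=\infty $ a.s.\ on $\Ru$. Now let
\begin{equation*}
\alpha _{N}=2a\Big( \beta _{N}+\sum_{j}2^{-j}\mathbf{1}_{\{N=n_{j}\}}\Big) ,
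\end{equation*}
with $a>0$ so small that $\sum_{N}\alpha _{N}<c$, and apply Lemma \ref{lem:plan}.

\textbf{(b)} Let $w$ be the plan defined by a book with reserve $c$, and let
\begin{equation*}
e_{n}=E\left[ \frac{w_{h_{n}}(s)}{W_{n}}\right] =\sum_{|h|=n}\int w_{h}(s)q^{\ast }(h|s)\pi (ds).
\end{equation*}
The measure $q^{\ast }(hx|s)\pi (ds)$ is a multiple of $\mu _{hx}$. So (\ref{eq:plan}) and then (\ref{eq:sub}) give
\begin{equation*}
e_{n+1}\leq \sum_{|h|=n}\int w_{h}(s)\sum_{x}q^{\ast }(hx|s)\,\pi (ds)\leq e_{n}.
\end{equation*}
Hence $e_{n}\leq c$. By Fatou's lemma, $\liminf_{n}(c+\Lambda _{n})/W_{n}<\infty $ a.s. The second claim follows because $W_{n}$ is a.s.\ bounded outside $\Ru$.\hfill $\blacksquare $

\bigskip

Ruin in some states can finance a gain in all states. We write $P_{s}(\Ru)$ for the probability of the section of $\Ru$ at $s$.

\begin{lemma}
\label{lem:convert}Let $U=\{s:P_{s}(\Ru)=1\}$. If $\pi (U)>0$, there is an almost-sure Dutch book. If $\pi (U)=1$, it can be chosen so that $\Lambda _{n}(s)\rightarrow \infty $ $P_{s}$-a.s.\ for every $s$.
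\end{lemma}

\textbf{Proof.} Theorem \ref{thm:ruin} gives a plan $w$ of cost at most $\pi (U)/2$ and a $\pi $-null set $A$ such that $w_{h_{n}}(s)\rightarrow \infty $ $P_{s}$-a.s.\ for all $s\in U\setminus A$. If $\pi (U)=1$, add $S\setminus U$ to $A$. Then
\begin{equation*}
w_{h}+\mathbf{1}_{S\setminus U}+|h|\mathbf{1}_{A}
\end{equation*}
is a plan of cost at most $1-\pi (U)/2$.\footnote{The last term only serves to pass from almost every state to every state.} In every state, its lower limit is at least $1$ with probability one. Apply Lemma \ref{lem:plan} with $c=1-\pi (U)/4$, and multiply all gambles by $4/\pi (U)$.\hfill $\blacksquare $

\bigskip

With finitely many states, as in CL, almost-sure Dutch books do not rule out misspecification.

\begin{proposition}
\label{prop:finite}Let $S$ be finite, let $\pi $ have full support, and let there be one context. Suppose that the agent is Bayesian and that the vectors $q(s)$ are distinct. The following are equivalent:

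\begin{enumerate}
\item condition (\ref{eq:mix}) holds for every $s$;

\item there is no almost-sure Dutch book;

\item the agent cannot be ruined with positive probability.
\end{enumerate}
\end{proposition}

\begin{example}
If $\rho <0$ and quality is restricted to any finite grid, the owner in Example \ref{ex:2} is immune. For another case, take binary signals and two states with success probabilities $1/4$ and $3/4$. An agent who believes them to be $a$ and $b$ satisfies (\ref{eq:mix}) whenever $1/4<a<b<3/4$. So an open set of wrong models is immune, although the data refute each of them almost surely.\hfill $\triangle $
\end{example}

\textbf{Proof of Proposition \ref{prop:finite}.} If (\ref{eq:mix}) fails at $s$, then $P_{s}(\Ru)=1$ by (\ref{eq:split}). Conditions 2 and 3 then fail by Lemma \ref{lem:convert} and Theorem \ref{thm:ruin}.

Assume Condition 1, and let $w$ be the plan defined by a book with reserve $c$. Fix $s$ and put
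\begin{equation*}
F_{h}^{s}=\frac{\int w_{h}\,d\mu _{h}}{\mu _{h}(s)}\geq w_{h}(s).
\end{equation*}
By (\ref{eq:plan}),
\begin{equation*}
F_{hx}^{s}\leq \sum_{t}w_{h}(t)\frac{\mu _{h}(t)}{\mu _{h}(s)}\frac{q(x|t)}{q(x|s)}.
\end{equation*}
So (\ref{eq:mix}) makes $F_{h_{n}}^{s}$ a nonnegative $P_{s}$-supermartingale. It is $P_{s}$-a.s.\ bounded, which proves Condition 3.

Suppose that the book is an almost-sure Dutch book. Every $h$ has positive $P_{s}$-probability, so Fatou's lemma conditional on $h$ gives $F_{h}^{s}\geq c+1$ for all $h$ and $s$. That is,
\begin{equation*}
\int w_{h}\,d\mu _{h}\geq (c+1)\max_{s}\mu _{h}(s).
\end{equation*}
Average over $|h|=n$ with the agent's probabilities $Q(h)$. The left side is at most $c$ by (\ref{eq:plan}). The right side tends to $c+1$, because under his own model the agent learns the state. This contradiction proves Condition 2.\hfill $\blacksquare $

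\section{The almost-sure Dutch-book theorem for complete consistency}

Call a stationary environment \emph{continuous} if $S$ is a connected open subset of $\mathbb{R}^{d}$, $\pi $ has a positive density, and each $p_{z}$ is locally Lipschitz. Nothing further is required of $q$.

\begin{theorem}
\label{thm:main}Consider a continuous environment in which every context is a.s.\ frequent, as with i.i.d.\ or Markov signals. The following are equivalent:

\begin{enumerate}
\item $\mu $ is completely consistent;

\item there is no almost-sure Dutch book;

\item the agent cannot be ruined with positive probability.
\end{enumerate}

If these conditions fail and all $p_{z}$ and $q_{z}$ are real analytic, there is a book such that $\Lambda _{n}(s)\rightarrow \infty $ $P_{s}$-a.s.\ for every $s\in S$.
\end{theorem}

\begin{example}
In Example \ref{ex:1}, the ratio $p(11|s)/q(11|s)=1+\rho (1-s)/s$ varies with $s$ whenever $\rho \neq 0$. So the owner's beliefs are not completely consistent. Both likelihoods are analytic, and therefore he can be ruined in every state. This includes the case $\rho <0$, in which he is immune on every finite grid.\hfill $\triangle $
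\end{example}

The proof needs a limit on how quickly a function of the state can be learned.

\begin{lemma}
\label{lem:super}In a continuous environment, let $f:S\rightarrow \mathbb{R}$ be locally Lipschitz and let $T_{n}$ be a function of $h_{n}$. Then $\nabla f(s)=0$ a.s.\ on the event that $\sqrt{n}(T_{n}-f(s))\rightarrow 0$.
\end{lemma}

\textbf{Proof.} Let $G_{s}$ be the section of this event at $s$. By Rademacher's theorem, $f$ is differentiable almost everywhere. If the claim fails, the states with $\nabla f(s)\neq 0$ and $P_{s}(G_{s})>0$ have positive Lebesgue measure. For each of them, L\'{e}vy's zero-one law gives a contingency $h$ with $P_{s}(G_{s}|h)>3/4$. By countability, there are one contingency $h$, a coordinate vector $e$, a number $a>0$, a closed ball $O\subset S$, and a set $A\subseteq O$ of positive measure on which
\begin{equation*}
|\nabla f(s)\cdot e|>a\qquad \text{and}\qquad P_{s}(G_{s}|h)>3/4.
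\end{equation*}
There is $b>0$ with $\KL(p_{z}(s)\Vert p_{z}(t))\leq b|s-t|^{2}$ for all $z$ and all $s,t\in O$. Fix $\delta >0$ with $b\delta ^{2}\leq 1/2$. After shrinking $A$ to a subset of positive measure, there is $n_{0}$ such that, for all $s\in A$ and $n\geq n_{0}$,
\begin{equation*}
P_{s}\left( |T_{n}-f(s)|<\frac{a\delta }{2\sqrt{n}}\;\Big|\;h\right) >\frac{3}{4},\qquad \left\vert f\left( s+\frac{\delta e}{\sqrt{n}}\right) -f(s)\right\vert >\frac{a\delta }{\sqrt{n}}.
\end{equation*}
A set of positive Lebesgue measure meets all its sufficiently small translates. So, for large $n$, some $s$ and $t=s+\delta e/\sqrt{n}$ both belong to $A$. The two events that $T_{n}$ is within $a\delta /(2\sqrt{n})$ of $f(s)$ and of $f(t)$ are disjoint. Hence the laws of $h_{n}$ under $P_{s}(\cdot |h)$ and $P_{t}(\cdot |h)$ are more than $1/2$ apart in total variation. But, by the chain rule, their relative entropy is at most $nb|s-t|^{2}\leq 1/2$. Pinsker's inequality then bounds that distance by $1/2$, a contradiction.\hfill $\blacksquare $

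\bigskip

We would like to apply the lemma to the agent's error $\log (p_{z}/q_{z})$, but this function need not be continuous. We use instead
\begin{equation*}
\ell _{z}(s)=\lambda _{z}(p_{z}(s)).
\end{equation*}
It is locally Lipschitz by Lemma \ref{lem:proj}(b), and it equals the agent's error wherever $\Gamma _{z}=0$.

\begin{proposition}
\label{prop:local}In a continuous environment, almost surely outside $\Ru$, every frequent context $z$ satisfies $\Gamma _{z}(s)=0$ and $\nabla \ell _{z}(s)=0$. If $q_{z}$ is locally Lipschitz, it also satisfies $\nabla \log q_{z}(s)=\nabla \log p_{z}(s)$.
\end{proposition}

This proposition does not require every context to be frequent. For instance, an active learner with a smooth model, whose action converges, escapes ruin only if his model for the limit action has the correct score at the true state.

\bigskip

\textbf{Proof of Proposition \ref{prop:local}.} Fix $z$. Let $T_{n}$ be the average of $\lambda _{z}(\bar{p}_{h_{k}})$ over the latest $\lceil N_{n}(z)/2\rceil $ dates $k<n$ with $z_{k}=z$, and let $T_{n}=0$ if there are none. This is a function of $h_{n}$.

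Suppose that $\sum_{n}D_{n}<\infty $ and that $z$ is frequent. By (\ref{eq:split}) and Lemma \ref{lem:proj}(c), $\Gamma _{z}(s)=0$ and
\begin{equation*}
\sum_{k:\,z_{k}=z}|\lambda _{z}(\bar{p}_{h_{k}})-\ell _{z}(s)|^{2}<\infty .
\end{equation*}
By convexity, $|T_{n}-\ell _{z}(s)|^{2}$ is at most $2/N_{n}(z)$ times a vanishing tail of this series, so it is $o(1/n)$. Lemma \ref{lem:super}, applied to each coordinate, gives $\nabla \ell _{z}(s)=0$ a.s.\ on the event considered. The last claim follows because two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree.\hfill $\blacksquare $

\bigskip

\textbf{Proof of Theorem \ref{thm:main}.}

$\mathbf{1\Rightarrow 2}$ \textbf{and} $\mathbf{1\Rightarrow 3)}$ If $\mu _{h}=\pi _{h}$ for all $h$, then every book satisfies
\begin{equation*}
E[\Lambda _{n}]=-\sum_{k\leq n}E\left[ \int g_{h_{k}}\,d\mu _{h_{k}}\right] \leq 0.
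\end{equation*}
Since $\Lambda _{n}\geq -c$, Fatou's lemma gives $E[\liminf_{n}\Lambda _{n}]\leq 0$. This excludes both an almost-sure Dutch book and ruin with positive probability.

$\mathbf{2\Rightarrow 1}$ \textbf{and} $\mathbf{3\Rightarrow 1)}$ Let $U=\{s:P_{s}(\Ru)=1\}$. By Lemma \ref{lem:convert} and Theorem \ref{thm:ruin}, either condition implies $\pi (U)=0$. The conclusions of Proposition \ref{prop:local} depend only on the state, and all contexts are a.s.\ frequent. So they hold for all $z$ at almost every $s\notin U$, and hence at almost every $s$. The locally Lipschitz function $\ell _{z}$ therefore has zero gradient almost everywhere on the connected open set $S$, and is constant. Also $\Gamma _{z}=0$ almost everywhere, so $\log (p_{z}/q_{z})$ equals this constant almost everywhere. Thus $p(h|s)/q(h|s)$ is almost everywhere constant in $s$ for every $h$, and $\mu _{h}=\pi _{h}$.

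Finally, let the likelihoods be analytic and suppose that $\pi (U)<1$. By Proposition \ref{prop:local}, every $\nabla \log (p_{z}/q_{z})$ vanishes on a set of positive measure. It then vanishes on all of $S$, and $\mu $ is completely consistent. So, if Condition 1 fails, $\pi (U)=1$ and Lemma \ref{lem:convert} applies.\hfill $\blacksquare $

\subsection{The speed of ruin}

In the rest of this section, the environment is stationary and, for every $s$ and $z$, $N_{n}(z)/n$ converges $P_{s}$-a.s.\ to a number $\nu _{z}(s)$. Write
\begin{equation*}
\Gamma (s)=\sum_{z}\nu _{z}(s)\Gamma _{z}(s),\qquad \Eb_{s}[F]=\sum_{z,x}\nu _{z}(s)p_{z}(x|s)F(z,x).
\end{equation*}
With $\log ^{+}y=\log \max \{y,1\}$, the \emph{exponential rate} and the \emph{polynomial rate} of a book are
\begin{equation*}
\liminf_{n}\frac{\log ^{+}\Lambda _{n}}{n}\qquad \text{and}\qquad \liminf_{n}\frac{\log ^{+}\Lambda _{n}}{\log n}.
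\end{equation*}
A rate is \emph{optimal} if some book attains it a.s.\ and no book exceeds it with positive probability.

\begin{definition}
A likelihood $k\in \{p,q\}$ is \textbf{regular} if:

\begin{enumerate}
\item $S\subset \mathbb{R}^{d}$ is bounded, open, and convex, $\pi $ has a density that is continuous and positive on the closure $\bar{S}$, and all $\nu _{z}(s)$ are positive;

\item the map $s\mapsto (k_{z}(s))_{z\in Z}$ is $C^{2}$ on a neighborhood of $\bar{S}$, is one-to-one on $\bar{S}$, and has a derivative of rank $d$ on $S$.
\end{enumerate}
\end{definition}

Where the derivatives with respect to the state exist, define
\begin{align*}
I& =\Eb_{s}[\nabla \log p\,(\nabla \log p)^{\top }], & J& =\Eb_{s}[\nabla \log p\,(\nabla \log q)^{\top }], \\
K& =\Eb_{s}[\nabla \log q\,(\nabla \log q)^{\top }], & H& =-\Eb_{s}[\nabla ^{2}\log q].
\end{align*}

\begin{theorem}
\label{thm:speed}Consider a stationary environment with limiting frequencies $\nu _{z}(s)$.

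\begin{enumerate}
\item[(a)] For any state space, the optimal exponential rate is $\Gamma (s)$.

\item[(b)] Let $p$ be regular and let each $q_{z}$ be locally Lipschitz. On the set of states with $\Gamma (s)=0$, the optimal polynomial rate is
\begin{equation*}
\gamma (s)=\tfrac{1}{2}\left( d-\tr(I^{-1}J)\right) .
\end{equation*}
For almost every such state, $0\leq \gamma (s)\leq d/2$, and $\gamma (s)=0$ if and only if $\nabla \log q_{z}(s)=\nabla \log p_{z}(s)$ for all $z$.
\end{enumerate}

The book of Theorem \ref{thm:ruin} attains both rates.
\end{theorem}

The proof is in the Appendix. The two regimes correspond to the two terms of (\ref{eq:split}). The first term does not fade as data accumulate. The second is of the order of a squared estimation error, so it adds up to a multiple of $\log n$.

\subsection{Robustness to the bookmaker's ignorance}

The book of Theorem \ref{thm:ruin} uses the true likelihood, and its settlement may require verifying the state. Both requirements can often be dropped. Call $\inf_{t\in S}\Lambda _{n}(t)$ the \emph{guaranteed loss}. When it is positive, the finitely many bets accepted so far form a classical Dutch book, and the bookmaker can collect this amount without any verification.

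\begin{proposition}
\label{prop:robust}There is a book that depends only on $\pi $, $q$, and the map $z(\cdot )$, and has the following properties. For every stationary $p$ with limiting frequencies and every $s$, $P_{s}$-almost surely:

\begin{enumerate}
\item[(a)] its exponential rate is at least $\Gamma (s)$;

\item[(b)] if $q$ is regular and $\Gamma (s)=0$, its polynomial rate is at least $\frac{1}{2}(d-\tr(H^{-1}K))$, which is positive unless $H=K$.
\end{enumerate}

The bound in (b) also holds for the guaranteed loss. So does the bound in (a) if the true state is a best fit, that is, if $t=s$ maximizes $\Eb_{s}[\log q_{z}(x|t)]$ over $t\in S$.
\end{proposition}

The proof is in the Appendix. Part (a) shows that knowledge of $p$ does not improve the exponential rate. The exception $H=K$ in part (b) is the information matrix equality of White (1982).

\section{Applications to correlation neglect and underinference}

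\paragraph{Simultaneous projects}

In Example \ref{ex:1}, both likelihoods are regular and the true state is the best fit. If $\rho >0$, Example \ref{ex:2} gives $\Gamma (s)>0$, so the guaranteed loss can be made to grow exponentially in every state. If $\rho <0$, then $\Gamma (s)=0$. The subjective score for outcomes $(y_{1},y_{2})$ is $(y_{1}+y_{2}-2s)/(s(1-s))$, so
\begin{equation*}
H=J=\frac{2}{s(1-s)},\qquad K=(1+\rho )H.
\end{equation*}
By Proposition \ref{prop:robust}, the guaranteed loss is at least $n^{|\rho |/2+o(1)}$ in every state. One book achieves both results without knowledge of $\rho $ or its sign. Since $I=8/(1+\rho )$ at $s=1/2$, the optimal exponent $\gamma (s)$ tends to $|\rho |/2$ as $s\rightarrow 1/2$. Hence $|\rho |/2$ is the largest exponent that can be secured in all states, even by a bookmaker who knows $\rho $.

\paragraph{A single startup}

In the venture capital application of CL, a startup is good or bad. A good startup meets a milestone with probability $3/4$ after a success and $1/2$ after a failure. For a bad one, these probabilities are $1/2$ and $1/4$. The startup treats milestones as i.i.d., with success probability $2/3$ if good and $1/3$ if bad. Let the milestones continue forever, and let the context be the last outcome.\footnote{The first period is a separate context with frequency zero.}

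The best mixture is found by truncating the true success probability to $[1/3,2/3]$. In the good state, it equals the startup's value $2/3$ after a success. After a failure, which has frequency $1/3$, it equals $1/2$. The bad state is symmetric, so in both states
\begin{equation*}
\Gamma =\frac{1}{3}\left( \frac{1}{2}\log \frac{1/2}{2/3}+\frac{1}{2}\log \frac{1/2}{1/3}\right) =\frac{1}{6}\log \frac{9}{8}.
\end{equation*}
The true state is the best fit. An investor with an arbitrarily small reserve, who does not know the transition probabilities, can therefore make the startup's guaranteed loss grow at this rate. In the long run it doubles about every $35$ milestones, and no book does better. Meanwhile, the startup learns its type and observes exactly the success frequency that it expects.

\paragraph{Underinference}

Let $p$ be regular, and let the agent update with $q=p^{\theta }$ for some $\theta >0$. The left side of (\ref{eq:mix}) is $\sum_{x}p_{z}(x|s)^{1-\theta }p_{z}(x|t)^{\theta }$. By Jensen's inequality, $\Gamma (s)>0$ if $\theta >1$, and $\Gamma (s)=0$ if $\theta <1$. In the second case $J=\theta I$. So overinference leads to exponential ruin, while underinference leads to polynomial ruin with optimal exponent $d(1-\theta )/2$.

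\section{Conclusion}

CL show that pathwise Dutch books enforce Bayes' rule and that Dutch books in expectation enforce the correct likelihood. With finitely many states, almost-sure Dutch books lie strictly between the two. With a continuous parameter and i.i.d.\ or Markov signals, they enforce correct posteriors, so the argument against misspecification applies to one agent along the path that he observes. The speed of ruin then ranks the errors. We have assumed risk neutrality, finitely many signal values, and likelihoods bounded away from zero, and we do not address what happens without these assumptions.

\appendix

\section{Appendix}

\subsection{Properties of the best mixture}

\textbf{Proof of Lemma \ref{lem:proj}.} We omit $h$. Part (a) is the first-order condition for a strictly concave maximization over a convex set.

For (b), let $v=m(r)$ and $v^{\prime }=m(r^{\prime })$. By (a), $(v^{\prime }-v)\cdot (r/v)\leq 0$ and $(v-v^{\prime })\cdot (r^{\prime }/v^{\prime })\leq 0$. Adding and rearranging gives
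\begin{equation*}
\sum_{x}r(x)\frac{(v^{\prime }(x)-v(x))^{2}}{v(x)v^{\prime }(x)}\leq \sum_{x}\frac{(r^{\prime }(x)-r(x))(v^{\prime }(x)-v(x))}{v^{\prime }(x)}.
\end{equation*}
Hence $|v-v^{\prime }|\leq \eta ^{-2}|r-r^{\prime }|$. The logarithm is Lipschitz on $[\eta ,1]$, so $\lambda $ is Lipschitz too.

For (c), let $u=\exp (\lambda (r^{\prime })-\lambda (r))$. Then $r\cdot u=r^{\prime }\cdot (v/v^{\prime })\leq 1$, and (\ref{eq:basic}) gives the first inequality. The second holds because $B(r,r^{\prime })=\KL(r\Vert r^{\prime })-r\cdot \log (v/v^{\prime })$ and $v$ is optimal for $r$. The third is the bound of relative entropy by the $\chi ^{2}$ divergence.\hfill $\blacksquare $

\subsection{Proofs of the results on speed}

The next lemma combines Laplace's method with a logarithmic strong law of the kind found in Wei (1987). We prove the version that we need.

\begin{lemma}
\label{lem:laplace}Let $k\in \{p,q\}$ be regular. Fix a state $s$ at which (\ref{eq:mix}) holds for all $z$ with $k$ in place of $q$, and define $K$ and $H$ with $k$ in place of $q$. Let $t_{n}$ maximize $k(h_{n}|\cdot )$ on $\bar{S}$, let $\delta _{n}=t_{n}-s$, and let $\sigma _{n}$ be the posterior computed with $k$. Then $K$ is positive definite, $H-K$ is positive semidefinite, and $P_{s}$-a.s.:

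\begin{enumerate}
\item[(a)] $\delta _{n}\rightarrow 0$, $\frac{d\sigma _{n}}{d\pi }(s)=n^{d/2+o(1)}$, and
\begin{equation*}
\int (t-t_{n})\sigma _{n}(dt)=o(n^{-1/2}),\qquad \int |t-t_{n}|^{2}\sigma _{n}(dt)=O(1/n);
\end{equation*}

\item[(b)] for symmetric matrices $(G_{z})$ with $G=\sum_{z}\nu _{z}(s)G_{z}$,
\begin{equation*}
\sum_{j<n}\delta _{j}^{\top }G_{z_{j}}\delta _{j}=\tr(GH^{-1}KH^{-1})\log n+o(\log n).
\end{equation*}
\end{enumerate}
\end{lemma}

For $k=p$, the hypothesis holds with equality at every $s$, and $H=K=I$.

\bigskip

\textbf{Proof.} For each $z$, the left side of (\ref{eq:mix}) is maximized at $t=s$. The first-order condition says that the score has mean zero in each context. So $M_{n}=\nabla \log k(h_{n}|s)$ is a $P_{s}$-martingale with bounded increments $\xi _{n}=M_{n}-M_{n-1}$. By the law of the iterated logarithm, $|M_{n}|^{2}=O(n\log \log n)$. The second-order conditions, averaged over contexts, say that $H-K$ is positive semidefinite. The rank condition makes $K$ positive definite.

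\textbf{(a)} By (\ref{eq:slln}), the empirical frequency of each pair $(z,x)$ converges to $\nu _{z}(s)p_{z}(x|s)$. Hence $L_{n}(t)=\frac{1}{n}\log k(h_{n}|t)$ converges in $C^{2}(\bar{S})$ to $\Eb_{s}[\log k_{z}(x|t)]$. By (\ref{eq:basic}) and injectivity, this limit has the unique maximizer $s$, where its Hessian is $-H$. Therefore $t_{n}\rightarrow s$, and the first-order condition for $t_{n}$ gives
\begin{equation}
\delta _{n}=(H^{-1}+o(1))M_{n}/n.
\label{eq:mle}
\end{equation}
Moreover, there is $a>0$ such that, for large $n$,
\begin{equation*}
L_{n}(t)-L_{n}(t_{n})\leq -a|t-t_{n}|^{2}\qquad \text{for all }t\in \bar{S}.
\end{equation*}
This follows from uniform concavity near $s$, and from the uniqueness of the maximizer and compactness elsewhere. Substitute $u=\sqrt{n}(t-t_{n})$ and apply dominated convergence. We find that $n^{d/2}\int k(h_{n}|t)\pi (dt)/k(h_{n}|t_{n})$ has a finite positive limit, and that the first two moments of $u$ under $\sigma _{n}$ converge to those of a centered normal with covariance $H^{-1}$. Finally,
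\begin{equation*}
\log \frac{k(h_{n}|t_{n})}{k(h_{n}|s)}=O(n|\delta _{n}|^{2})=o(\log n).
\end{equation*}
These facts give (a).

\textbf{(b)} Let $A_{j}$ be uniformly bounded symmetric matrices, each a function of $h_{j}$, whose averages converge to a nonrandom matrix $A$. Put
\begin{equation*}
\Sigma _{j}=\sum_{i<j}A_{i},\qquad V_{j}=\frac{M_{j}^{\top }\Sigma _{j}M_{j}}{j^{2}},\qquad R_{n}=\sum_{1\leq j<n}\frac{|M_{j}|^{2}}{j^{2}}.
\end{equation*}
Since $\Sigma _{j}/j\rightarrow A$,
\begin{equation*}
V_{j+1}-V_{j}=\frac{M_{j}^{\top }(A_{j}-2A+o(1))M_{j}}{j^{2}}+\frac{2\xi _{j+1}^{\top }\Sigma _{j+1}M_{j}}{(j+1)^{2}}+\frac{\xi _{j+1}^{\top }(A+o(1))\xi _{j+1}}{j}.
\end{equation*}
Sum over $1\leq j<n$. The left side is $O(|M_{n}|^{2}/n)+O(1)=o(\log n)$. The middle terms form a martingale with bounded increments whose conditional variances sum to $O(R_{n})$. By (\ref{eq:slln}), they contribute $o(R_{n})+O(1)$. The averages of $\xi _{j}\xi _{j}^{\top }$ converge to $K$, so summation by parts shows that the last terms contribute $\tr(AK)\log n+o(\log n)$. Thus
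\begin{equation}
\sum_{1\leq j<n}\frac{M_{j}^{\top }(2A-A_{j})M_{j}}{j^{2}}=\tr(AK)\log n+o(\log n)+o(R_{n}).
\label{eq:qsl}
\end{equation}
Taking every $A_{j}$ to be the identity shows that $R_{n}=O(\log n)$. Now subtract (\ref{eq:qsl}) from twice the same identity for the constant sequence $A$. This gives
\begin{equation*}
\sum_{1\leq j<n}\frac{M_{j}^{\top }A_{j}M_{j}}{j^{2}}=\tr(AK)\log n+o(\log n).
\end{equation*}
Take $A_{j}=H^{-1}G_{z_{j}}H^{-1}$ and use (\ref{eq:mle}).\hfill $\blacksquare $

\bigskip

We also use an elementary observation. For positive numbers $Y_{N}$,
\begin{equation}
\sum_{N=1}^{n}\beta _{N}Y_{N}\geq \max \left\{ \beta _{n}Y_{n},\ \frac{\min_{n/2\leq N\leq n}Y_{N}}{2\log ^{2}(n+1)}\right\} .
\label{eq:weights}
\end{equation}
So, if $(\log Y_{n})/n$ or $(\log Y_{n})/\log n$ converges, the corresponding rate of the sum is at least that limit.

\bigskip

\textbf{Proof of Theorem \ref{thm:speed}.} By Theorem \ref{thm:ruin} and (\ref{eq:weights}), it suffices to show that $\sum_{j<n}D_{j}$ is a.s.\ $\Gamma (s)n+o(n)$ in case (a), and $\gamma (s)\log n+o(\log n)$ in case (b).

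\textbf{(a)} Fix $z$. On the event that $z$ occurs infinitely often, $p_{z}(s)$ is a.s.\ the limit of the empirical distribution of the signals that follow $z$, by (\ref{eq:slln}). It is thus a function of the path. Martingale convergence then gives $\int p_{z}(t)\pi _{h_{n}}(dt)\rightarrow p_{z}(s)$ a.s.\ on that event. By Lemma \ref{lem:proj}(c), the second term of (\ref{eq:split}) tends to zero. Averaging the first term gives $\Gamma (s)$.

\textbf{(b)} Since all frequencies are positive, $\Gamma (s)=0$ means that $\Gamma _{z}(s)=0$ for all $z$. At almost every such $s$, each $\ell _{z}$ is differentiable and $\nabla \ell _{z}=\nabla \log p_{z}-\nabla \log q_{z}$. Fix such a state.

We first expand $B_{z}$. With $\psi (r)=r\cdot \lambda _{z}(r)$, we have
\begin{equation*}
B_{z}(r,r^{\prime })=\psi (r)-\psi (r^{\prime })-\lambda _{z}(r^{\prime })\cdot (r-r^{\prime }).
\end{equation*}
This is $O(|r-r^{\prime }|^{2})$ by Lemma \ref{lem:proj}(c), so $\lambda _{z}$ is the gradient of $\psi $ relative to $\Delta _{\eta }$. Integrating along $r(\tau )=p_{z}(s+\tau \delta )$ gives
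\begin{align*}
B_{z}(p_{z}(s),p_{z}(s+\delta ))& =\int_{0}^{1}\left( \ell _{z}(s+\delta )-\ell _{z}(s+\tau \delta )\right) \cdot \frac{dr}{d\tau }\,d\tau \\
& =\tfrac{1}{2}\delta ^{\top }G_{z}\delta +o(|\delta |^{2}),
\end{align*}
where $G_{z}$ is the symmetric part of $\sum_{x}\nabla p_{z}(x|s)(\nabla \ell _{z}(x|s))^{\top }$ and $\ell _{z}(x|s)$ denotes the $x$-coordinate of $\ell _{z}(s)$. So $G=\sum_{z}\nu _{z}(s)G_{z}$ is the symmetric part of $I-J$, and $\gamma (s)=\frac{1}{2}\tr(GI^{-1})$. Letting $\delta \rightarrow 0$ in Lemma \ref{lem:proj}(c) shows that, for every vector $y$,
\begin{equation*}
2\kappa \sum_{z,x}\nu _{z}(s)(\nabla \ell _{z}(x|s)\cdot y)^{2}\leq y^{\top }Gy\leq y^{\top }Iy.
\end{equation*}
Hence $0\leq \gamma (s)\leq d/2$. Together with the definition of $G_{z}$, this also shows that $\gamma (s)=0$ exactly when all $\nabla \ell _{z}(s)$ vanish.

Now apply Lemma \ref{lem:laplace} with $k=p$. Part (a) and a Taylor expansion give $\bar{p}_{h_{n}}=p_{z_{n}}(t_{n})+o(n^{-1/2})$. By the definition of $B_{z}$,
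\begin{equation*}
B_{z}(r,r^{\prime \prime })-B_{z}(r,r^{\prime })=B_{z}(r^{\prime },r^{\prime \prime })+(r-r^{\prime })\cdot (\lambda _{z}(r^{\prime })-\lambda _{z}(r^{\prime \prime })).
\end{equation*}
Take $r=p_{z_{n}}(s)$, $r^{\prime }=p_{z_{n}}(t_{n})$, and $r^{\prime \prime }=\bar{p}_{h_{n}}$. Lemma \ref{lem:proj}(b) and (c) then yield
\begin{equation*}
D_{n}=\tfrac{1}{2}\delta _{n}^{\top }G_{z_{n}}\delta _{n}+o(|\delta _{n}|^{2}+1/n).
\end{equation*}
By Lemma \ref{lem:laplace}(b), $\sum_{j<n}|\delta _{j}|^{2}=O(\log n)$ and $\sum_{j<n}D_{j}=\frac{1}{2}\tr(GI^{-1})\log n+o(\log n)$.\hfill $\blacksquare $

\bigskip

\textbf{Proof of Proposition \ref{prop:robust}.} We add the plans of Lemma \ref{lem:build}, with $\alpha _{N}=\beta _{N}$, for three choices of $(v_{h},f_{h})$, and apply Lemma \ref{lem:plan}. No choice uses $p$. By (\ref{eq:weights}), it is enough to find the growth of each $Y_{n}$. Note that, if $f_{h}(t)=q(h|t)/Q(h)$, then
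\begin{equation*}
Y_{n}=\frac{\prod_{j<n}v_{h_{j}}(x_{j+1})}{Q(h_{n})}
\end{equation*}
does not depend on the state, so the resulting bound applies to the guaranteed loss.

For the first choice, let $\hat{p}_{h}$ be the empirical distribution of the signals that have followed context $z(h)$, after adding one to every count. Take $v_{h}=m_{z(h)}(\hat{p}_{h})$ and $f_{h}=1$. Along the visits to any context $z$ that occurs infinitely often, $\hat{p}_{h}\rightarrow p_{z}(s)$. Then $v_{h}\rightarrow m_{z}(p_{z}(s))$, by Lemma \ref{lem:proj}(b) with $\eta /2$ in place of $\eta $. Hence $(\log Y_{n}(s))/n\rightarrow \Gamma (s)$, which proves (a).

For the second choice, keep $v_{h}$ and take $f_{h}(t)=q(h|t)/Q(h)$. Since $\log q$ is bounded, $\frac{1}{n}\log q(h_{n}|t)$ converges to $\Eb_{s}[\log q_{z}(x|t)]$ uniformly in $t$. If $s$ is a best fit, it follows that $Q(h_{n})\leq e^{o(n)}q(h_{n}|s)$. So $\liminf_{n}(\log Y_{n})/n\geq \Gamma (s)$.

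The third choice is included only if $q$ is regular. Let $t_{n}$ maximize $q(h_{n}|\cdot )$ on $\bar{S}$, and take $v_{h_{n}}=q_{z_{n}}(t_{n})$ and $f_{h}(t)=q(h|t)/Q(h)$. If $\Gamma (s)=0$, Lemma \ref{lem:laplace} applies with $k=q$. Let $H_{z}=-\sum_{x}p_{z}(x|s)\nabla ^{2}\log q_{z}(x|s)$. Because the score has mean zero in each context, the variable
\begin{equation*}
\log \frac{q_{z_{j}}(x_{j+1}|t_{j})}{q_{z_{j}}(x_{j+1}|s)}
\end{equation*}
has conditional mean $-\frac{1}{2}\delta _{j}^{\top }H_{z_{j}}\delta _{j}+o(|\delta _{j}|^{2})$ and conditional variance $O(|\delta _{j}|^{2})$. By Lemma \ref{lem:laplace}(b) and (\ref{eq:slln}), the sum of these variables over $j<n$ is $-\frac{1}{2}\tr(H^{-1}K)\log n+o(\log n)$. By Lemma \ref{lem:laplace}(a), $f_{h_{n}}(s)=n^{d/2+o(1)}$. Therefore
\begin{equation*}
\frac{\log Y_{n}}{\log n}\rightarrow \tfrac{1}{2}\left( d-\tr(H^{-1}K)\right) =\tfrac{1}{2}\tr\left( H^{-1}(H-K)\right) .
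\end{equation*}
Since $H-K$ is positive semidefinite, this limit is positive unless $H=K$.\hfill $\blacksquare $

\section*{References}

{\small \setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Algoet, P., and T. Cover (1988). Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. \emph{Annals of Probability} 16.

Bervoets, S., M. Faure, and L. Renou (2025). Non-Bayesian learning in misspecified models. arXiv:2503.18024.

Blume, L., and D. Easley (2006). If you're so smart, why aren't you rich? Belief selection in complete and incomplete markets. \emph{Econometrica} 74.

Catonini, E., and G. Lanzani (2022). A Dutch-book trap for misspecification. arXiv preprint, revised version.

Esponda, I., and D. Pouzo (2016). Berk--Nash equilibrium: A framework for modeling agents with misspecified models. \emph{Econometrica} 84.

Freedman, D., and R. Purves (1969). Bayes' method for bookies. \emph{Annals of Mathematical Statistics} 40.

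Frick, M., R. Iijima, and Y. Ishii (2023). Belief convergence under misspecified learning: A martingale approach. \emph{Review of Economic Studies} 90.

Gr\"{u}nwald, P., and S. de Rooij (2005). Asymptotic log-loss of prequential maximum likelihood codes. arXiv:cs/0502004.

Gr\"{u}nwald, P., and T. van Ommen (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Analysis} 12.

Heath, D., and W. Sudderth (1978). On finitely additive priors, coherence, and extended admissibility. \emph{Annals of Statistics} 6.

Kabanov, Y., R. Liptser, and A. Shiryaev (1977). On the question of absolute continuity and singularity of probability measures. \emph{Mathematics of the USSR-Sbornik} 33.

Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Annals of Mathematics} 49.

Karatzas, I., and C. Kardaras (2007). The num\'{e}raire portfolio in semimartingale financial models. \emph{Finance and Stochastics} 11.

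Kelly, J. (1956). A new interpretation of information rate. \emph{Bell System Technical Journal} 35.

Larsson, M., A. Ramdas, and J. Ruf (2025). The numeraire e-variable and reverse information projection. \emph{Annals of Statistics} 53.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics} 1.

Lewis, D. (1999). Why conditionalize? In \emph{Papers in Metaphysics and Epistemology}. Cambridge University Press.

Li, Q. J. (1999). \emph{Estimation of Mixture Models}. PhD thesis, Yale University.

McGee, V. (1999). An airtight Dutch book. \emph{Analysis} 59.

Reason, J., V. Shirvaikar, M. van der Wilk, and C. Holmes (2026). Measuring coherence in predictive models. arXiv:2611.20325.

Sandroni, A. (2000). Do markets favor agents able to make accurate predictions? \emph{Econometrica} 68.

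Teller, P. (1973). Conditionalization and observation. \emph{Synthese} 26.

Ville, J. (1939). \emph{\'{E}tude critique de la notion de collectif}. Gauthier-Villars.

Vovk, V. (2023). The diachronic Bayesian. arXiv:2308.13069.

Wei, C. Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. \emph{Annals of Statistics} 15.

White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50.

Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University Press.

}

\end{document}
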